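# Minimax Width of Simultaneous Block Bootstrap Intervals for Bounded Functions under Polynomial Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a stationary sequence with $\alpha$-mixing coefficients at most $Kj^{-\nu}$, $\nu>1$, and its empirical process on $p$ functions with values in $[0,1]$ and long-run variances bounded away from zero. Suppose that $p$ is at least a power of $n$ and $\ln p=o((\ln n)^{3/2})$. We show that the worst-case size of the standardized maximum is asymptotic to

$$u_n=\Big\{2\max_{j=0,1,2,\dots}2^j\ln(pn^{-j\nu})\Big\}^{1/2},$$

and that no other estimator of the $p$ means has a smaller worst-case error to first order. The formula changes at each of $p=n^{2\nu},n^{3\nu},\dots$. For block sizes $b\to\infty$ with $b\le n^\mu$, $\mu<1$, the moving blocks bootstrap estimates all $p$ variances consistently. Its simultaneous critical value, however, is asymptotically at most $\sqrt{2\ln p}$. In the corresponding range we also find the worst-case moderate deviation exponent of bounded nondegenerate sequences that are $\rho$-mixing at the same rate.

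*Keywords:* Block bootstrap; Empirical process; Minimax constant; Moderate deviations; Simultaneous intervals; Strong mixing.

## 1. INTRODUCTION

The Moving Blocks Bootstrap (MBB) of Künsch (1989) handles serial dependence by resampling stretches of $b$ consecutive observations. Its validity for the empirical distribution function was studied by Bühlmann (1994), Naik-Nimbalkar and Rajarshi (1994) and Radulović (1998). Kim (1999) treated $\alpha_j=O(j^{-\nu})$ with $1<\nu<2$. His central lemma controls the bootstrap variances of $O(n^{2/3})$ sets at once by a union bound, at the price of the restriction $b=O(n^\mu)$ with $\mu<1/[3(3-\nu)]$. This suggests asking what a large family of sets really costs under such a mixing condition. How wide must simultaneous intervals for $p$ probabilities be, and does some block size make the MBB find that width?

For independent observations the worst-case half-width is about $\sqrt{2\ln p}$ standard errors. Gaussian critical values remain valid in very high dimension under several dependence conditions:

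- $\beta$-mixing, by Chernozhukov, Chetverikov and Kato (2019);
- stretched exponential $\alpha$-mixing, by Chang, Chen and Wu (2024);
- physical dependence, by Zhang and Wu (2017) and Jirak, Peer and Wu (2026).

Dedecker, Kroll, Merlevède and Wendler (2026) give maximal inequalities for finite classes under geometric $\alpha$-mixing. For polynomial $\alpha$-mixing, the published tools known to us are moment bounds as in Andrews and Pollard (1994), which lose a power of $p$, and the Fuk–Nagaev inequality of Rio (2017). A union bound over the latter stops near $p=n^{(\nu-1)/2}$.

In this paper we determine the minimax half-width, with its constant, for every $\nu>1$, every polynomial $p$ and a range of superpolynomial $p$. It exceeds the Gaussian value by an explicit factor with infinitely many changes of regime. The MBB supplies correct standard errors for all block sizes $[n^\mu]$, $0<\mu<1$, but it supplies this factor for none of them.

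## 2. PRELIMINARIES AND RESULTS

For $\sigma$-fields $\mathcal A$ and $\mathcal B$ put

$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|,$$

and let $\rho(\mathcal A,\mathcal B)$ be the maximal correlation between $L^2(\mathcal A)$ and $L^2(\mathcal B)$. For a strictly stationary sequence $\{X_i\}$, let $\alpha_j$ and $\rho_j$ be these coefficients for $\sigma(X_i:i\le0)$ and $\sigma(X_i:i\ge j)$.

Let $\mathcal F_n$ be a class of $p=p_n$ measurable functions from the sample space to $[0,1]$. With $Pf=Ef(X_1)$ and $P_nf=n^{-1}\sum_{i=1}^nf(X_i)$, set

$$Z_n(f)=\sqrt n\,(P_nf-Pf),\qquad \sigma_b^2(f)=Var\,Z_b(f),\qquad \sigma^2(f)=\lim_{b\to\infty}\sigma_b^2(f).$$

Fix $\nu>1$, $K>0$ and $0<s<1/2$. Let $\mathcal P_n$ consist of the laws of all strictly stationary sequences such that

$$\alpha_j\le Kj^{-\nu}\quad(j\ge1),\qquad \sigma(f)\ge s\quad(f\in\mathcal F_n).\tag{2.1}$$

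We assume throughout that

$$\liminf_{n\to\infty}\frac{\ln p}{\ln n}>0,\qquad \ln p=o\big((\ln n)^{3/2}\big).\tag{2.2}$$

Define

$$t_n=\frac{\ln p}{\nu\ln n},\qquad \kappa(t)^2=\max_{j=0,1,2,\dots}2^j\Big(1-\frac jt\Big),\qquad u_n=\kappa(t_n)\sqrt{2\ln p}.\tag{2.3}$$

The maximum is attained at $j=0$ for $t\le2$, and at $j$ for $j+1\le t\le j+2$. Thus $\kappa=1$ on $(0,2]$, and $\kappa(t)^2=2^{t-1}/t$ at positive integers $t$.

For lower bounds we use the *digit class*. It consists of the first $p$ binary digits $x\mapsto[2^jx]\bmod 2$, which are indicators of subsets of $[0,1)$.

We use the circular MBB, as Kim (1999) does. Arrange $X_1,\dots,X_n$ on a circle and draw $k=[n/b]$ starting points independently and uniformly. Join the corresponding blocks of length $b$ into $X_1^*,\dots,X_{kb}^*$. Let

$$Z_n^*(f)=(kb)^{-1/2}\sum_{i=1}^{kb}\big(f(X_i^*)-P_nf\big),\qquad \hat\sigma_b^2(f)=Var^*Z_n^*(f),$$

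where $P^*$ and $Var^*$ are computed given the sample. Let $c_n^*$ be the conditional quantile, at any fixed level in $(0,1)$, of $\max_f|Z_n^*(f)|/\hat\sigma_b(f)$, with $0/0=0$. Denote by

$$\mathcal C_n(z)=\big\{|P_nf-Pf|\le z\,\hat\sigma_b(f)/\sqrt n\ \text{ for all }f\in\mathcal F_n\big\}$$

the event that the intervals with critical value $z$ cover simultaneously. The usual MBB intervals take $z=c_n^*$.

**Theorem 2.1.** *Assume (2.2). For any classes $\mathcal F_n$ and every $\epsilon>0$,*

$$\sup_{\mathcal P_n}P\Big(\max_{f\in\mathcal F_n}\frac{|Z_n(f)|}{\sigma(f)}>(1+\epsilon)u_n\Big)\to0.$$

**Theorem 2.2.** *Assume (2.2) and let $\mathcal F_n$ be the digit class. For any estimators $\hat\theta_n(f)$ based on $X_1,\dots,X_n$ and every $0<\epsilon<1$,*

$$\inf_{\mathcal P_n}P\Big(\max_{f\in\mathcal F_n}\frac{\sqrt n\,|\hat\theta_n(f)-Pf|}{\sigma(f)}\le(1-\epsilon)u_n\Big)\to0.$$

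*This remains true if the infimum is restricted to laws under which the $p$ digit sequences are independent and $\rho_j\le Kj^{-\nu}$ for all $j$.*

**Theorem 2.3.** *Assume (2.2). Let $b\to\infty$ with $b\le n^\mu$ for some $\mu<1$, and let $0<\epsilon<1$.*

*(a) For some $\delta>0$, $\ \sup_{\mathcal P_n}P\big(\max_f|\hat\sigma_b^2(f)-\sigma_b^2(f)|>n^{-\delta}\big)\to0$.*

*(b) $\inf_{\mathcal P_n}P\big(\mathcal C_n((1+\epsilon)u_n)\big)\to1$.*

*(c) $\sup_{\mathcal P_n}P\big(c_n^*>(1+\epsilon)\sqrt{2\ln p}\,\big)\to0$. Moreover, for the digit class,*

$$\inf_{\mathcal P_n}P\big(\mathcal C_n((1-\epsilon)\kappa(t_n)c_n^*)\big)\to0.$$

For example, when $p=n^{4\nu}$ the minimax half-width is $\sqrt2$ times the Gaussian one. The MBB intervals then have worst-case coverage tending to zero even after they are widened by 40 percent. The intervals in (b) have the minimax width up to the factor $1+\epsilon$, but they are conservative and have no exact nominal level. The lower bounds concern a class without geometric structure, and we do not claim them for half-lines.

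The proof of (a) does not use the lower bound on $\sigma(f)$. It therefore extends Lemma 3.3 of Kim (1999) from $n^{2/3}$ sets and $\mu<1/[3(3-\nu)]$ to the whole range (2.2) and all $\mu<1$. Kim attributed the difficulty with severe dependence to the independent joining of blocks. Part (c) measures one such effect: the variances survive the joining, while the non-Gaussian tails do not.

The factor $\kappa$ has a simple explanation. Suppose that a fraction $\pi$ of the functions deviate in each half of the sample. Under independence a fraction $\pi^2$ would deviate in both halves. Strong mixing permits about $\pi^2+\pi n^{-\nu}$. So once $\pi<n^{-\nu}$, each doubling of the squared standardized deviation costs only one more factor $n^{-\nu}$. Under $\rho$-mixing the same mechanism is visible in a single sum.

**Corollary 2.1.** *Let $\mathcal R$ be the set of laws of strictly stationary $[0,1]$-valued sequences with $\rho_j\le Kj^{-\nu}$ and long-run standard deviation $\sigma\ge s$. If $x_n>0$, $\liminf x_n^2/\ln n>0$ and $\ln x_n=o(\sqrt{\ln n})$, then*

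$$\ln\sup_{\mathcal R}P\Big(\Big|\sum_{i=1}^n(X_i-EX_i)\Big|>x_n\sigma\sqrt n\Big)=-\min_{j=0,1,2,\dots}\Big(j\nu\ln n+\frac{x_n^2}{2^{j+1}}\Big)+o(\ln n).$$

The minimum equals the Gaussian exponent $x_n^2/2$ exactly when $x_n\le2\sqrt{\nu\ln n}$.

## 3. PROOF OF THEOREMS

The upper bounds rest on Lemma 3.2. It applies the first-passage splitting of Hoffmann-Jørgensen (1974) to the whole random set of deviating functions, with deviations measured by the cumulative sum statistic of Page (1954). The lower bounds rest on Lemma 3.5. Rare long excursions are a familiar source of extremal mixing sequences; see Doukhan, Massart and Rio (1994). Here excursions of many lengths are combined, so that each is concealed by shorter ones.

We use three known results. First, if $U$ and $V$ are bounded random elements of a separable Hilbert space, then by Dehling and Philipp (1982)

$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le10\,\alpha(\sigma(U),\sigma(V))\,\|U\|_\infty\|V\|_\infty.\tag{3.1}$$

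In particular $\sigma_b^2(f)$ is bounded and converges to $\sigma^2(f)$, uniformly under the mixing condition in (2.1). Second, under that condition Yokoyama's (1980) moment inequality gives

$$\sup_bE|Z_b(f)|^{\nu+1}\le C(\nu,K);\tag{3.2}$$

see Theorem 6.3 of Rio (2017) for explicit constants. Third,

$$4\alpha\le\rho\le2\phi^{1/2},\qquad\text{where }\ \phi=\sup|P(B\mid A)-P(B)|,$$

and the coefficient $\rho_j$ of a vector of independent sequences is the largest of their individual coefficients. The last fact is due to Csáki and Fischer. These statements are in Section 1 and Theorem 5.1 of Bradley (2005).

Below, $n$ is large, and $C$ denotes constants that do not depend on $n$, $f$ or the law of the sequence. "With high probability" means with probability tending to one uniformly over that law. An interval is a possibly empty set of consecutive integers. We write

$$t=t_n,\qquad \lambda=\nu\ln n,\qquad \Lambda=u_n^2/2,\qquad S_J(f)=\sum_{i\in J}(f(X_i)-Pf).$$

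By (2.2), $t$ is bounded away from zero and $t=o(\sqrt{\ln n})$. Also $\ln p\le\Lambda\le2^t\lambda=n^{o(1)}$.

For $\ell>0$ and $x\ge0$ define

$$\Psi_\ell(x)=\min_{j=0,1,2,\dots}(j\ell+2^{-j}x).$$

This function is increasing and concave. The minimum is attained at $j=0$ for $x\le2\ell$, and at $j$ for $2^j\ell\le x\le2^{j+1}\ell$. Hence

$$\Psi_\ell(2x)=\Psi_\ell(x)+\min\{\Psi_\ell(x),\ell\}.\tag{3.3}$$

Its inverse is $\Psi_\ell^{-1}(z)=\ell\,\Gamma(z/\ell)$, where $\Gamma(x)=\max_j2^j(x-j)$. In particular $\Lambda=\lambda\Gamma(t)$. Off the integers we have

$$1/2\le(\ln\Gamma)'(x)\le\max(1,1/x).\tag{3.4}$$

**Lemma 3.1.** *If $\ell=\lambda+O(\sqrt{\ln n})$ and $z=\ln p+o(\ln n)$, then $\Psi_\ell^{-1}(z)/\Lambda\to1$.*

**Proof of Lemma 3.1.** Since $t=o(\sqrt{\ln n})$, we have $z/\ell=t+o(1)$. Now use (3.4) and $\ell/\lambda\to1$. □

**Lemma 3.2.** *Let $H$ be a finite set and $w\ge0$. Let $\xi_1,\dots,\xi_N$ be random vectors indexed by $H$, with all $\xi_i(f)\le w$. Suppose that, for an integer $m\ge1$ and all $j$,*

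$$\alpha\big(\sigma(\xi_i:i\le j),\sigma(\xi_i:i>j+m)\big)\le\alpha.$$

*Put $D(f)=\max_J\sum_{i\in J}\xi_i(f)$, the maximum being over intervals $J\subset[1,N]$. Let $x,y,\ell,\eta>0$ satisfy*

$$\max_{f\in H}P(D(f)>x)\le\tfrac12\eta^2e^{-y},\qquad 20\lceil N/m\rceil\alpha\le\eta e^{-\ell}.\tag{3.5}$$

*Then, for every integer $r\ge0$ with $\Psi_\ell(2^ry)\ge\ln Card(H)$,*

$$P\Big(\max_{f\in H}D(f)>2^r(x+2mw)\Big)\le2^{r+1}\eta.$$

**Proof of Lemma 3.2.** Put $M=\lceil N/m\rceil$ and $L(z)=\{f:D(f)>z\}$. Call a level $z>0$ *$(\pi,\delta)$-rare* if

$$P\big(\omega(L(z))>\pi\,\omega(H)\big)\le\delta$$

for every nonrandom finite measure $\omega$ on $H$. We claim that

$$z\text{ is }(\pi,\delta)\text{-rare}\ \Longrightarrow\ 2z+2mw\text{ is }\Big(\frac{\pi(\pi+10M\alpha)}{\eta},\,2\delta+\eta\Big)\text{-rare}.\tag{3.6}$$

Let $U_j$ be the set of $f$ for which some interval inside $[1,jm]$ has sum greater than $z$. Define $V_j$ in the same way with $((j+1)m,N]$ in place of $[1,jm]$. The $U_j$ increase from $U_0=\emptyset$, the $V_j$ decrease, and all these sets lie in $L(z)$.

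Suppose that $f\in L(2z+2mw)$, and let $j$ be the first index with $f\in U_j$. Take an interval attaining $D(f)$. Its part up to $(j-1)m$ contributes at most $z$, and its part in $((j-1)m,(j+1)m]$ contributes at most $2mw$. The rest contributes more than $z$. Thus

$$L(2z+2mw)\subset\bigcup_{j=1}^M(U_j\setminus U_{j-1})\cap V_j.\tag{3.7}$$

Fix a probability measure $\omega$ on $H$. Let $\bar V_j=V_j$ if $\omega(V_j)\le\pi$, and $\bar V_j=\emptyset$ otherwise. Since the $V_j$ are nested, $V=\bigcup_j\bar V_j$ satisfies $\omega(V)\le\pi$. Hence the nonrandom measure

$$\omega'(\{f\})=\omega(\{f\})P(f\in V)$$

has mass at most $\pi$. Let $\bar U_j=U_j\setminus U_{j-1}$ if $\omega(U_j)\le\pi$ and $\omega'(U_j)\le\pi^2$, and $\bar U_j=\emptyset$ otherwise. Since the $U_j$ are nested, $\sum_j\omega'(\bar U_j)\le\pi^2$.

The indicators of $\bar U_j$ and $\bar V_j$ are random elements of $L^2(\omega)$ of norm at most $\sqrt\pi$. They depend on the $\xi_i$ with $i\le jm$ and with $i>(j+1)m$, respectively. By (3.1),

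$$\begin{aligned}E\sum_{j=1}^M\omega(\bar U_j\cap\bar V_j)&\le\sum_{j}\sum_f\omega(\{f\})P(f\in\bar U_j)P(f\in\bar V_j)+10M\alpha\pi\\&\le E\sum_j\omega'(\bar U_j)+10M\alpha\pi\ \le\ \pi(\pi+10M\alpha).\end{aligned}$$

Now apply the rarity of $z$ to both $\omega$ and $\omega'$. Outside an event of probability at most $2\delta$ we have $\omega(L(z))\le\pi$ and $\omega'(L(z))\le\pi^2$, so that no set has been discarded. Markov's inequality and (3.7) prove (3.6).

Set $x_0=x$, $x_{i+1}=2x_i+2mw$ and $\pi_i=\frac\eta2\exp\{-\Psi_\ell(2^iy)\}$. By (3.5), Markov's inequality and $\Psi_\ell(y)\le y$, the level $x_0$ is $(\pi_0,\eta)$-rare. By (3.5) and (3.3),

$$\frac{\pi_i(\pi_i+10M\alpha)}\eta\le\frac{\pi_i}2\big(e^{-\Psi_\ell(2^iy)}+e^{-\ell}\big)\le\pi_{i+1}.$$

So by induction $x_r$ is $(\pi_r,(2^{r+1}-1)\eta)$-rare. We may assume $\eta<1$, and then $\pi_r\,Card(H)<1$. Taking counting measure for $\omega$ shows that $L(x_r)$ is empty with probability at least $1-2^{r+1}\eta$. Finally $x_r\le2^r(x+2mw)$. □

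We record a rough consequence. Suppose that $Card(H)\le2p$, and that $\max_fP(D(f)>x)$ and $\lceil N/m\rceil\alpha$ are both $O(n^{-c'})$ for a fixed $c'>0$. Take $\eta=n^{-c'/4}$, $y=\ell=(c'/4)\ln n$ and $r=\lceil\ln(2p)/\ell\rceil\le Ct$. Since $\Psi_\ell(2^r\ell)=(r+1)\ell$ and $2^r\eta\to0$, we obtain

$$\max_{f\in H}D(f)\le e^{Ct}(x+2mw)\quad\text{with high probability.}\tag{3.8}$$

Before the next lemma, fix $1/(1+\nu)<a'<a<1/2$ and put

$$q=\lceil n^{a'}\rceil,\qquad c=a'(1+\nu)-1>0.$$

Then $\lceil n/q\rceil\alpha_q\le Cn^{-c}$. Lemmas 3.3 and 3.4 use only the mixing condition in (2.1).

**Lemma 3.3.** *Let $\epsilon>0$. For $n$ large, each $f$ and each $|\theta|\le n^{-a}$, there is an event $\Omega$ with $P(\Omega^c)\le Cn^{-c}$ such that, for all intervals $J\subset[1,n]$,*

$$E\big[e^{\theta S_J(f)}1_\Omega\big]\le3\exp\{\theta^2(\sigma^2(f)+\epsilon)|J|/2\}.$$

**Proof of Lemma 3.3.** Let $R=\lceil\ln n\rceil$. Divide $[1,n]$, apart from a remainder, into periods consisting of a long block of length $Rq$ and a short block of length $q$.

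Let $T_1,T_2,\dots$ be the centered sums over the blocks of one of the two kinds, and let $|\vartheta|\le Cn^{-a}$. Then $|\vartheta T_j|\le Cn^{-a}Rq\to0$. Define $\varepsilon_j$ by

$$E(e^{\vartheta T_j}\mid T_1,\dots,T_{j-1})=(1+\varepsilon_j)Ee^{\vartheta T_j}.$$

Apply (3.1) to the sign of $\varepsilon_j$ and to $e^{\vartheta T_j}$. Since $Ee^{\vartheta T_j}\ge1$, this gives $E|\varepsilon_j|\le C\alpha_q$. So the event $\Omega'=\{\sum_j|\varepsilon_j|\le1\}$ fails with probability at most $Cn^{-c}$.

Over any run of consecutive $j$, the product of the variables $e^{\vartheta T_j}/[(1+\varepsilon_j)Ee^{\vartheta T_j}]$ has mean one. If the blocks in the run have total length $l$, it follows that

$$E\big[e^{\vartheta\sum T_j}1_{\Omega'}\big]\le e\prod Ee^{\vartheta T_j}\le e\exp\{\vartheta^2(\sigma^2(f)+o(1))\,l/2\}.$$

The last step uses Taylor's formula and the uniform convergence of $\sigma_b^2(f)$.

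Let $\tau,\tau'$ be fixed conjugate exponents. Use $\vartheta=\tau\theta$ for the long blocks and $\vartheta=\tau'\theta$ for the short ones, and let $\Omega$ be the intersection of the two events. The incomplete periods at the ends of $J$ change $\theta S_J(f)$ by $o(1)$. The short blocks in its complete periods have total length at most $|J|/R$. Hölder's inequality gives

$$E\big[e^{\theta S_J(f)}1_\Omega\big]\le3\exp\{\theta^2(\sigma^2(f)+o(1))(\tau+\tau'/R)|J|/2\}.$$

It remains to choose $\tau$ close to one. □

**Lemma 3.4.** *For any $l=l_n\in[1,n]$, with high probability*

$$|S_J(f)|\le e^{Ct}(\sqrt l+n^a)\ln n$$

*for all $f\in\mathcal F_n$ and all intervals $J\subset[1,n]$ with $|J|\le l$.*

**Proof of Lemma 3.4.** Put $\theta=1/(\sqrt l+n^a)$, $H=\mathcal F_n\times\{+,-\}$ and

$$\xi_i(f,\pm)=\pm\theta(f(X_i)-Pf)-\theta^2(\sigma^2(f)+1)/2.$$

Lemma 3.3 and a union bound over intervals give $P(D(f,\pm)>x)\le Cn^{-c}+3n^2e^{-x}$. Apply (3.8) with $x=(2+c)\ln n$, $m=q$ and $w=\theta$. Since $q\theta\le1$ and $\theta^2l\le1$, the assertion follows. □

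The last lemma constructs the least favorable sequences.

**Lemma 3.5.** *Let $0<\epsilon<1$ and $\Delta=(1-\epsilon)u_n/\sqrt n$. For $n$ large there are laws $P_+$ and $P_-$ of strictly stationary $\{-1,1\}$-valued sequences with the following properties.*

*(i) Both satisfy $\rho_j\le Kj^{-\nu}$ for all $j\ge1$.*

*(ii) Their means are $\pm(1+o(1))\Delta$, and their long-run variances tend to one.*

*(iii) The overlap $o_n=\sum_{z\in\{-1,1\}^n}\min\{P_+(z),P_-(z)\}$ of the laws of the first $n$ terms satisfies $p\,o_n\to\infty$.*

**Proof of Lemma 3.5.** *Construction.* Let $\beta$ be the law on $\{-1,1\}$ with mean $\Delta$ for $P_+$, and with mean $-\Delta$ for $P_-$. Nothing else in the construction depends on the sign.

Put $h=\lceil2\sqrt{\ln n}/\Delta^2\rceil$, so that $h\to\infty$ and $h/n\to0$. A *cell* is a string drawn from the uniform law $\zeta$ on

$$\Big\{z\in\{-1,1\}^h:\Big|\sum_i z_i\Big|\le2\sqrt h\Big\}.$$

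By Chebyshev's inequality this set contains at least three quarters of all strings. Therefore

$$\zeta\le e^v\beta^{\otimes h},\qquad v:=\ln\frac43-\frac h2\ln(1-\Delta^2)+\sqrt h\,\ln\frac{1+\Delta}{1-\Delta}\sim\frac{h\Delta^2}2\sim\sqrt{\ln n}.\tag{3.9}$$

Let $N=\lceil n/h\rceil+1$, $L=Nh$ and $\ell=\lambda+2v$. Then

$$n\le L\le2n,\qquad Nv\sim(1-\epsilon)^2\Lambda,\qquad \ln N=O(t+\ln\ln n)=o(v).\tag{3.10}$$

For $0\le d\le N$ put $g_d=\exp\{-\Psi_\ell(dv)\}$, and let $\mathcal K=\{d\le N:dv>2\ell\}$. Note that $g_d=e^{-dv}$ for $d\notin\mathcal K$.

A random *word* is formed as follows. For each $d\in\mathcal K$, with probability $g_d/h$ it is a *$d$-word*, consisting of $d$ independent cells. With the remaining probability $1-\eta$ it is a single symbol with law $\beta$. Since $g_d\le e^{-2\ell}$ on $\mathcal K$,

$$L\eta\le N^2e^{-2\ell}=o(n^{-2\nu}).\tag{3.11}$$

Hence $(1-\eta)^L\ge1/2$, and the mean word length $\bar m$ tends to one. Our sequence is the stationary concatenation of independent words. If $\mathcal K$ is empty, it is i.i.d.

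*The coefficient $\rho_1$.* Cut the sequence between times $0$ and $1$. Given that a word boundary lies at the cut, the past and the future are independent. Call their laws $Q'$ and $Q''$. By the usual description of a stationary renewal sequence, the joint law $P$ of past and future satisfies

$$\bar mP=Q'\otimes Q''+R,\qquad R=\sum_{d\in\mathcal K}\frac{g_d}h\sum_{l=1}^{dh-1}R_{d,l}.\tag{3.12}$$

Here $R_{d,l}$ is the law obtained by placing a $d$-word with exactly $l$ symbols before the cut, and independent words on both sides of it.

Let $Q''_{j,r}$ be the law of a future made of $r$ independent $\beta$-symbols, then $j$ independent cells, then an independent sequence with law $Q''$. Define $Q'_{j,r}$ in the same way for the past, reading away from the cut. For $0\le j<N$ we claim that

$$\sum_{r=0}^{h-1}Q'_{j,r}\le\frac{2h}{g_j}Q',\qquad\sum_{r=1}^{h}Q''_{j,r}\le\frac{2h}{g_j}Q''.\tag{3.13}$$

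If $j\in\mathcal K$, consider under $Q''$ the event that the first $r$ words are single symbols and the next is a $j$-word. These events are disjoint for different $r$. Each has probability at least $g_j/(2h)$ and gives the conditional law $Q''_{j,r}$. If $j\notin\mathcal K$, then (3.9) gives

$$Q''_{j,r}\le e^{jv}Q''_{0,r+jh}\le e^{jv}(1-\eta)^{-L}Q''\le2g_j^{-1}Q''.$$

The past is treated identically, so (3.13) holds.

Write $l=ih+r$ with $0\le r<h$, and let $j=d-1-i$. Applying (3.9) to the cell that contains time $1$ gives

$$R_{d,l}\le e^v\,Q'_{i,r}\otimes Q''_{j,h-r}.$$

Let $F$ and $G$ be nonnegative functions of the past and the future. Write $\|F\|$ and $\|G\|$ for their norms in $L^2(Q')$ and $L^2(Q'')$. The Cauchy–Schwarz inequality and (3.13) yield

$$\sum_{r=0}^{h-1}Q'_{i,r}(F)\,Q''_{j,h-r}(G)\le\frac{2h}{\sqrt{g_ig_j}}\|F\|\,\|G\|.$$

For $d\in\mathcal K$, concavity and (3.3) give

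$$\tfrac12\{\Psi_\ell(iv)+\Psi_\ell(jv)\}\le\Psi_\ell(dv/2)=\Psi_\ell(dv)-\ell.$$

In other words, $g_d\le e^{-\ell}\sqrt{g_ig_j}$. Summing over the at most $N^2$ pairs $(d,i)$ and using (3.10), we obtain

$$R(FG)\le\varrho\,\|F\|\,\|G\|,\qquad\varrho:=2N^2e^{v-\ell}=o(n^{-\nu}).\tag{3.14}$$

Now let $F$ and $G$ have mean zero and variance one under $P$. By (3.12), $\|F\|^2\le\bar m$ and $Q'(F)=-R(F)$. So (3.14) gives $|Q'(F)|\le\varrho\|F\|$, and the same holds for $G$. Using (3.12) and (3.14) again, we get $|P(FG)|\le\varrho^2+\varrho$. Thus $\rho_1=o(n^{-\nu})$, which proves (i) for $j\le L$.

*Longer lags.* The sequence can be generated by attaching an independent candidate word to every time, and using the candidate whenever a new word is due. If $L$ consecutive candidates are single symbols, a new word is due at the next time, whatever happened earlier.

Let $j>L$ and $i=[(j-1)/L]\ge1$. The times $1,\dots,j-1$ contain $i$ disjoint stretches of length $L$. Except with probability at most $(L\eta)^i$, one of them has only single symbols as candidates. In that case the sequence from time $j$ on is determined by the candidates at positive times, which are independent of the past. So the $\phi$-coefficient at lag $j$ is at most $(L\eta)^i$, and $\rho_j\le2(L\eta)^{i/2}$. Since $j\le(i+1)L\le(4n)^i$, (3.11) completes the proof of (i).

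*Mean and variance.* The symbols of a cell have mean zero, so the mean of the sequence is $\pm\Delta(1-\eta)/\bar m$. Also

$$\sum_{j\ge1}\rho_j\le L\rho_1+K\sum_{j>L}j^{-\nu}\to0.$$

Since $\Delta\to0$, this proves (ii).

*Overlap.* Suppose first that $N\in\mathcal K$. With probability $g_N/\bar m$, an $N$-word starts at one of the times $2-h,\dots,1$. It then covers $[1,n]$, and the conditional law of the first $n$ terms is the same under $P_+$ and $P_-$. If $N\notin\mathcal K$, the sequence is i.i.d., and (3.9) gives $\beta^{\otimes Nh}\ge g_N\zeta^{\otimes N}$ for both signs. In either case $o_n\ge g_N/2$.

By Lemma 3.1 and (3.10), $Nv\le\Psi_\ell^{-1}(\ln p-v)$ for large $n$. Hence $pg_N\ge e^v\to\infty$, which proves (iii). □

**Proof of Theorem 2.1.** Let $M=\lceil\exp\sqrt{\ln n}\,\rceil$. Split $[1,n]$ into consecutive intervals $J_1,\dots,J_M$ whose lengths differ by at most one. Put $\theta_f=u_n/(\sigma(f)\sqrt n)$, which is at most $n^{-a}$, and

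$$\xi_j(f,\pm)=\min\Big\{1,\ \pm\theta_fS_{J_j}(f)-(1+\epsilon)\Lambda\frac{|J_j|}n\Big\},\qquad1\le j\le M.$$

By Lemma 3.4, with high probability

$$\max_{f,j}\theta_f|S_{J_j}(f)|\le Ce^{Ct}(\ln n)^{3/2}\big(M^{-1/2}+n^{a-1/2}\big)\to0.$$

So with high probability the truncation at $1$ is nowhere active.

We apply Lemma 3.2 with $H=\mathcal F_n\times\{+,-\}$, $N=M$, $m=w=1$ and $\eta=1/M$. Lemma 3.3, with $\epsilon s^2$ in place of $\epsilon$, and a union bound over runs of the $J_j$ give

$$P(D(f,\pm)>x)\le Cn^{-c}+3M^2e^{-x}.$$

Let $r\ge0$ be the least integer for which $y:=2^{-r}(1+\epsilon)\Lambda\le(c/2)\ln n$. Then $y/\ln n$ is bounded away from zero, and $2^r\le C2^t=o(M)$.

The first condition in (3.5) holds with $x=y+5\ln M$. Since $\alpha\le K[n/M]^{-\nu}$, the second holds with $\ell=\lambda-(3+\nu)\ln M$. Lemma 3.1 shows that $\Psi_\ell(2^ry)\ge\ln(2p)$ for large $n$. Therefore, with high probability,

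$$\max_{f,\pm}D(f,\pm)\le2^r(x+2)=(1+\epsilon+o(1))\Lambda.$$

Taking the full interval $[1,M]$ in the definition of $D$, we conclude that with high probability

$$u_n\frac{|Z_n(f)|}{\sigma(f)}-(1+\epsilon)\Lambda\le(1+\epsilon+o(1))\Lambda\quad\text{for all }f.$$

Since $2\Lambda=u_n^2$ and $\epsilon$ is arbitrary, the theorem follows. □

**Proof of Theorem 2.2.** Apply Lemma 3.5 with $\epsilon/2$. For $\tau\in\{+,-\}^p$, take independent sequences $\{\xi^{(j)}_i\}$ with laws $P_{\tau_j}$, $1\le j\le p$, and set

$$X_i=\sum_{j=1}^p2^{-j}\,\frac{1+\xi_i^{(j)}}2.$$

By the Csáki–Fischer theorem, $\alpha_j\le\rho_j\le Kj^{-\nu}$ for this sequence. The $j$th digit $f_j$ has $\sigma(f_j)\to1/2>s$ and $Pf_j=\frac12+\tau_j(1+o(1))\Delta/2$. So all $2^p$ laws belong to $\mathcal P_n$.

On the event in the theorem, the sign of $\hat\theta_n(f_j)-\frac12$ equals $\tau_j$ for every $j$. If $\tau$ is uniformly distributed, any rule recovers it from the sample with probability at most

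$$\Big(\frac12\sum_{z\in\{-1,1\}^n}\max\{P_+(z),P_-(z)\}\Big)^p=(1-o_n/2)^p\to0.$$

Hence the probability of the event is at most this quantity for some $\tau$. □

**Proof of Theorem 2.3.** (a) Let $Y_i(f)$ be $b^{-1/2}$ times the sum of $f(X_j)-Pf$ over the circular block starting at $i$. Then

$$\hat\sigma_b^2(f)=\frac1n\sum_{i=1}^nY_i(f)^2-\bar Y(f)^2,\qquad\bar Y(f)=\frac1n\sum_{i=1}^nY_i(f)=\sqrt{b/n}\,Z_n(f).$$

Put

$$\gamma=\tfrac17\min(1-\mu,1-2a),\qquad B=\min\{b,\ n^\gamma(1+n^{2a}/b)\},\qquad m=b+q.$$

Then $bB\le n^\gamma(b+n^{2a})$ and $B\le2n^{\gamma+a}$, so $mB\le n^{1-5\gamma}$. A circular block is a union of at most two intervals, and $Y_i(f)^2\le b$ always. Lemma 3.4 with $l=b$ and $l=n$ therefore shows that, with high probability,

$$\max_{i,f}Y_i(f)^2\le B,\qquad\max_f\bar Y(f)^2\le n^{-\gamma}.\tag{3.15}$$

For $i\le n-b+1$ let $W_i=\min\{Y_i(f)^2,B\}$. This sequence is stationary, with $EW_i\le C$ and $EW_i^2\le CB$. We bound its covariances by $EW_i^2$ at lags below $b$, and by (3.1) at the other lags. Every partial sum then has variance at most

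$$Cn(bB+B^2)\le Cn^{2-5\gamma}.$$

Apply Chebyshev's inequality, with threshold $n^{1-\gamma}$, on a grid of $O(n^\gamma)$ indices with spacing at most $n^{1-\gamma}$. Between grid points use $W_i\ge0$ and $EW_i\le C$. For $\xi_i(f,\pm)=\pm(W_i-EW_i)$ this gives

$$P\big(D(f,\pm)>Cn^{1-\gamma}\big)\le Cn^{-2\gamma}.$$

The mixing hypothesis of Lemma 3.2 holds with $m=b+q$ and $\alpha=\alpha_q$. So (3.8), with $w=B$, gives $\max_{f,\pm}D(f,\pm)\le n^{1-\gamma+o(1)}$ with high probability.

On (3.15), the blocks that wrap around contribute at most $bB/n\le n^{-5\gamma}$ to $\hat\sigma_b^2(f)$. If $B=b$, then $EW_1=\sigma_b^2(f)$. Otherwise $B\ge n^\gamma$, and (3.2) gives

$$0\le\sigma_b^2(f)-EW_1\le CB^{-(\nu-1)/2}\le Cn^{-\gamma(\nu-1)/2}.$$

These bounds and $b/n\le n^{\mu-1}$ prove (a).

(b) Since $b\to\infty$ and $\sigma(f)\ge s$, part (a) shows that $\max_f|\hat\sigma_b(f)/\sigma(f)-1|\to0$ in probability, uniformly over $\mathcal P_n$. Now apply Theorem 2.1.

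(c) On (3.15), $Z_n^*(f)$ is conditionally a sum of $k$ independent centered variables bounded by $2\sqrt{B/k}\le Cn^{-2\gamma}$. Also $\min_f\hat\sigma_b(f)\ge s/2$ with high probability. For $z=(1+\epsilon)\sqrt{2\ln p}$, Bernstein's inequality then gives

$$P^*\Big(\max_f\frac{|Z_n^*(f)|}{\hat\sigma_b(f)}>z\Big)\le2p\exp\Big\{-\frac{z^2}{2+Czn^{-2\gamma}}\Big\}\to0.$$

This proves the first assertion. Consequently, with high probability, $c_n^*\le(1+\epsilon/4)\sqrt{2\ln p}$ and $\hat\sigma_b(f)\le(1+\epsilon/4)\sigma(f)$ for all $f$. When these bounds hold, the event $\mathcal C_n((1-\epsilon)\kappa(t)c_n^*)$ implies

$$\max_f|Z_n(f)|/\sigma(f)\le(1-\epsilon/4)u_n.$$

Theorem 2.2 with $\hat\theta_n(f)=P_nf$ completes the proof. □

**Proof of Corollary 2.1.** Let $z=\Psi_\lambda(x_n^2/2)$, which is the minimum in the statement. The assumptions imply that $z/\ln n$ is bounded away from zero and is $o(\sqrt{\ln n})$. So for small fixed $\delta>0$, both $p_\pm=\lceil e^zn^{\pm\delta}\rceil$ satisfy (2.2). Let $u_n^\pm$ be the corresponding values in (2.3). By the lower bound in (3.4), there is $\epsilon>0$ such that

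$$(1+\epsilon)u_n^-\le x_n\le(1-\epsilon)u_n^+$$

for large $n$.

Let $\pi$ be the probability in the statement for some law in $\mathcal R$. The vector of $p_-$ independent copies of that sequence satisfies (2.1), with the coordinate functions as $\mathcal F_n$. Theorem 2.1 gives $1-(1-\pi)^{p_-}\to0$ uniformly over $\mathcal R$. Hence $\sup_{\mathcal R}\pi\le1/p_-$ for large $n$.

Conversely, apply Theorem 2.2 with $p_+$ and $\hat\theta_n(f)=P_nf$. By a union bound, one of the digit sequences has $\pi\ge1/(2p_+)$, and its law belongs to $\mathcal R$. Letting $\delta\to0$ proves the corollary. □
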